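# Lower bounds for the extended space particle Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter, Mendes and Kohn (2014) add a Markov chain Monte Carlo (MCMC) run to each time point of particle Gibbs with backward simulation. This paper bounds what these runs can achieve, however long they are. We take fixed parameters, $N$ particles and multinomial resampling. The rates below are for positive kernels, which include exact draws and independent or Gaussian random walk Metropolis–Hastings steps. For Gaussian random walk states and log-concave observation densities of bounded curvature, a sum of states over one memory length $n$ has integrated autocorrelation time at least of order $(n/N)^2/\log^2(e+n/N)$, for all data and all importance densities. We then consider the bootstrap filter for a $d$-dimensional Gaussian random walk of length $T$ with uninformative observations and $2\le N\le T/(20\log T)$. For a given linear contrast, the smallest attainable autocorrelation time has order $T^2/N^2$ for $d\le3$, $T^2/N^{4-d/2}$ for $5\le d\le7$, $T^2/\log N$ for $d=8$, and $T^2$ for $d\ge9$. Backward simulation attains these orders with no MCMC steps. For $d=4$ our upper and lower bounds differ by a factor $\log N$.

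## 1 Introduction

This article concerns particle Gibbs sampling when the states change slowly. Its aim is to determine how far MCMC moves inside the sampler can substitute for particles.

Andrieu et al. (2010) introduce particle Gibbs. Lindsten, Douc and Moulines (2015) and Andrieu et al. (2018) show, under mixing conditions, that it is stable when $N$ is proportional to the series length $T$. Whiteley (2010) and Lindsten and Schön (2012) add backward simulation, which is analysed by Chopin and Singh (2015) and Lee et al. (2020). Karjalainen et al. (2023) prove that it mixes in $O(\log T)$ iterations under strong mixing when $N$ is large enough, and give a matching lower bound for independent states. Finke and Thiery (2023) show that it breaks down as the state dimension tends to infinity, unless $N$ grows exponentially.

Carter et al. (2014), building on Bunch and Godsill (2013), move each selected particle by an MCMC run, so the output is not confined to the filter's particles. They prove validity and ergodicity, and report an example in which 40 particles with MCMC steps match about 250 particles without them. Bunch et al. (2015) and Lindsten, Bunch, Singh and Schön (2015) develop related moves for nearly degenerate transitions. Karppinen et al. (2024) expect such moves to deteriorate under fine time discretisation, and propose bridging with other resampling schemes. Corenflos (2026) instead changes how the backward indices are selected. We know of no earlier quantitative lower bound for the Carter et al. sampler, and no earlier determination of the joint order in $T$ and $N$ for backward simulation on a random walk.

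We first prove two inequalities that hold for every model and do not involve the lengths of the MCMC runs. One of them yields a lower bound that depends on the model only through its posterior, so better importance densities cannot avoid it. We then find the best order attainable by positive kernels for a linear contrast of an unobserved Gaussian random walk, using the bootstrap filter and $2\le N\le T/(20\log T)$. In that example, MCMC steps gain at most a factor depending on the dimension $d$, with an extra $\log N$ when $d=4$. For $d\ge9$, increasing $N$ over this whole range leaves the best order unchanged. All results concern fixed parameters and multinomial resampling.

Several tools are borrowed. Lemma 3 adapts the forward–backward martingale decomposition of Lyons and Zheng (1988). Lemma 2 uses the pair calculation of Cérou et al. (2011) and Lee and Whiteley (2018); Jacob et al. (2015) give a related coalescence bound for bounded weights. The upper bound uses Thomson's principle for reversible chains and a two-spine calculation of the kind found in Harris and Roberts (2017) and Andrieu et al. (2018).

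Section 2 describes the sampler and its stationary distribution. Section 3 gives the general bounds, and Section 4 treats the examples. The Appendix contains the proofs.

## 2 Generating the states

This section sets out the algorithm and the three lemmas used later.

### 2.1 State space model

Fix $X_0=x_0$. The states $X_{1:T}$ have transition densities $f_t(x_t|x_{t-1})$. The data are fixed, and $g_t(x_t)$ denotes the density of $y_t$ given $x_t$. The posterior is
$$\pi(x_{1:T})=\frac1{p(y_{1:T})}\prod_{t=1}^Tf_t(x_t|x_{t-1})g_t(x_t).$$
The importance densities $M_t(x_t|x_{t-1})$ may depend on all the data.

**Assumption 1.** The functions $f_t,g_t,M_t$ and the constant $p(y_{1:T})$ are finite and strictly positive.

### 2.2 Sequential Monte Carlo and MCMC steps

At time 0 there is one particle, at $x_0$, with weight one. At time $t\ge1$ the particle filter generates $N$ conditionally independent particles. Particle $i$ chooses a parent $a$ with probability $W_{t-1}^a$, takes a position $\xi_t^i\sim M_t(\cdot|\xi_{t-1}^a)$, and receives the weight
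$$w_t^i=\frac{f_t(\xi_t^i|\xi_{t-1}^a)g_t(\xi_t^i)}{M_t(\xi_t^i|\xi_{t-1}^a)},\qquad W_t^i=\frac{w_t^i}{\sum_jw_t^j}.$$
Let $S_t$ collect all positions and parents up to time $t$, and let $\Psi$ be their law under this filter. Put $\hat L_t=\prod_{s=1}^t(N^{-1}\sum_iw_s^i)$, and define the densities
$$\eta_t(x)=\sum_iW_{t-1}^iM_t(x|\xi_{t-1}^i),\qquad \hat p_t(x)\propto g_t(x)f_{t+1}(X_{t+1}|x)\sum_iW_{t-1}^if_t(x|\xi_{t-1}^i).$$
The factor $f_{t+1}$ is omitted when $t=T$.

The sampler singles out an index $B_t$. Write $Z_t=\xi_t^{B_t}$, and let $O_t$ consist of $B_t$ and the other $N-1$ particles at time $t$, with their parents. For $t<T$, let $K_t$ be the kernel of the **whole** MCMC run at time $t$. It may depend on $(S_{t-1},O_t,X_{t+1})$. Let $K_T$ be the identity.

**Assumption 2.** Each $K_t$ is reversible with respect to $\hat p_t$.

The following algorithm is Sampling Scheme 2 of Carter et al. (2014), with the intermediate MCMC iterates suppressed.

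**Algorithm 1 (Extended space particle Gibbs).** Given $X=X_{1:T}$:

- **Step 1 (forward pass).** For $t=1,\dots,T$:
  - draw $B_t$ uniformly and generate the other $N-1$ particles as in the filter;
  - draw $Z_t\sim K_t(X_t,\cdot)$;
  - give $Z_t$ the parent $i$ with probability proportional to $w_{t-1}^if_t(Z_t|\xi_{t-1}^i)$, and compute the weights.
- **Step 2 (backward pass).** Keep only $S_T$. For $t=T,\dots,1$:
  - draw $B_t=i$ with probability proportional to $w_t^if_{t+1}(X_{t+1}|\xi_t^i)$, or to $w_T^i$ if $t=T$;
  - draw $X_t\sim K_t(\xi_t^{B_t},\cdot)$.

For the bootstrap filter $M_t=f_t$, identity kernels give particle Gibbs with backward simulation.

Choose $\rho\in[0,1]$ such that the spectrum of $K_t$ on $L^2(\hat p_t)$ lies in $[-\rho,1]$, for all $t$ and all values of the conditioning variables. Set
$$\kappa=\frac{1+\rho}{1-\rho}\in[1,\infty].$$
The choice $\kappa=\infty$ is always available. We call the kernels *positive* if $\kappa=1$ is available.

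**Remark 1.** The identity, an exact draw, and an even number of steps of a reversible kernel are all positive. It is well known that independent and Gaussian random walk Metropolis–Hastings kernels are also positive; see Baxendale (2005) for the latter. Their accepted parts have stationary joint densities
$$q(x)q(x')\min\Big\{\frac{\hat p_t(x)}{q(x)},\frac{\hat p_t(x')}{q(x')}\Big\}\quad\text{and}\quad q(x-x')\min\{\hat p_t(x),\hat p_t(x')\}.$$
Both are products of positive semidefinite kernels, and rejection adds a nonnegative multiplication operator. This covers runs of any length with the bootstrap, independent elliptical and Gaussian random walk proposals of Carter et al.

### 2.3 Distributions on the extended space

We use the following consequence of Lemmas 2–4 of Carter et al. (2014). If $X\sim\pi$ and Step 1 is run, then Step 2 samples from the conditional law of $(B_{1:T},X)$ given $S_T$. Unmarked expectations refer to this joint law of $(X,B_{1:T},S_T)$, which can therefore be generated in either direction. We write $\|\cdot\|$ for the $L^2$ norm.

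The chain of paths is thus the marginal of a two-block Gibbs sampler. Its operator $P$ is self-adjoint and positive (Liu et al., 1994), with Dirichlet form
$$\mathcal E(h)=\langle h,(I-P)h\rangle_\pi=E\operatorname{Var}\{h(X)\mid S_T\}.$$
The integrated autocorrelation time of a nonconstant $h\in L^2(\pi)$ is $\mathrm{IACT}(h)=1+2\sum_{k\ge1}r_k$, where $r_k$ is its stationary lag-$k$ autocorrelation. Jensen's inequality for the spectral measure gives $r_k\ge r_1^k\ge0$, so
$$\mathrm{IACT}(h)\ge\operatorname{Var}_\pi(h)/\mathcal E(h)\ge1.\tag{2.1}$$
All our lower bounds come from this ratio, so they also bound the reciprocal of the spectral gap.

Let $Y^t$ be the path formed by the ancestral line of particle $B_t$, followed by $X_{t+1:T}$. Put $Y^0=X$.

**Lemma 1.** For $t=1,\dots,T$:

(i) With respect to $\Psi(dS_t)\,dx_{t+1:T}$, the density of $(S_t,B_t=i,X_{t+1:T})$ is
$$\frac{\hat L_{t-1}w_t^i}{Np(y_{1:T})}\,p(x_{t+1:T},y_{t+1:T}\mid x_t=\xi_t^i).$$
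In particular, it does not depend on the kernels.

(ii) Given $(S_{t-1},O_t,X_{t+1:T})$, both $X_t$ and $Z_t$ have density $\hat p_t$.

(iii) Given $(S_{t-1},X_{t+1:T})$, the paths $Y^{t-1}$ and $Y^t$ have the same law. Hence $Y^t\sim\pi$.

The next lemma shows that ancestral lines merge within order $N$ steps, whatever the weights.

**Lemma 2.** Let $1\le s\le t\le T$. Draw two indices independently from the conditional law of $B_t$ given $S_t$. The unconditional probability that their ancestors at time $s$ differ is at most $(1-1/N)^{(t-s)/2}$.

The last lemma controls the combined displacement caused by all the MCMC runs.

**Lemma 3.** Let $\chi_t$ be functions that may depend on $(S_{t-1},X_{t+1:T})$, with $E\chi_t(X_t)^2<\infty$. Suppose that they vanish outside a fixed set of $n$ time points. Then
$$\Big\|\sum_t\{\chi_t(Z_t)-\chi_t(X_t)\}\Big\|^2\le4(\kappa\wedge n)\sum_{t<T}E\operatorname{Var}_{\hat p_t}(\chi_t).$$

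## 3 Lower bounds for state space models

Assumptions 1 and 2 are in force throughout. The constants $c,C>0$ are absolute unless stated otherwise.

### 3.1 Bounds for arbitrary run lengths

For $h\in L^2(\pi)$, define
$$V_t(h)=E\operatorname{Var}\{h(Y^{t-1})\mid S_{t-1},X_{t+1:T}\}.$$
This measures the effect on $h$ of redrawing the state at time $t$ together with its ancestry.

**Theorem 1.**

(i) Let $v_t$ be functions that may depend on $S_{t-1}$, satisfy $Ev_t(X_t)^2<\infty$, and vanish outside a fixed set of $n$ time points. Then
$$E\operatorname{Var}\Big\{\sum_tv_t(X_t)\Bigm|S_T\Big\}\le2(N-1)\sum_tE\operatorname{Var}_{\eta_t}(v_t)+8(\kappa\wedge n)\sum_{t<T}E\operatorname{Var}_{\hat p_t}(v_t).$$

(ii) For every $h\in L^2(\pi)$,
$$\mathcal E(h)\le16(\kappa\wedge T)\sum_{t=1}^TV_t(h).$$

By Lemma 1, the right sides depend on the MCMC kernels only through $\kappa$.

### 3.2 A bound for arbitrary importance densities

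We now remove the dependence on the particle filter. The following assumption says that a feature of the state moves at most diffusively under the posterior.

**Assumption 3.** There are real functions $\phi_0=0,\phi_1,\dots,\phi_T$ and $\sigma>0$ such that
$$E_\pi\exp[u\{\phi_t(X_t)-\phi_s(X_s)\}]\le\exp\{u^2\sigma^2(t-s)/2\}$$
for all $u\in\mathbb R$ and $0\le s\le t\le T$.

**Theorem 2.** Suppose Assumption 3 holds. Let $F=\sum_ta_t\phi_t(X_t)$ be nonconstant, where $|a_t|\le1$ and at most $n$ coefficients are nonzero. For all $N\ge1$, all importance densities and all kernels,
$$\mathrm{IACT}(F)\ge\frac{c\operatorname{Var}_\pi(F)}{\sigma^2n\{N^2\log^2(e+n/N)+\kappa\wedge n\}}.$$

**Remark 2.** For positive kernels, the MCMC runs contribute 1 to the expression in braces, while the particles contribute at least $N^2$. This remains true if every run is replaced by an exact draw.

## 4 Examples

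### 4.1 Time-varying coefficients

Let $X_t=X_{t-1}+\operatorname{diag}(\tau_1,\dots,\tau_d)\varepsilon_t$, where $X_0=0$, each $\tau_i>0$, and the $\varepsilon_t$ are independent $N(0,I_d)$. A superscript $(1)$ denotes the first coordinate.

**Theorem 3.** Suppose each $-\log g_t$ is convex and twice continuously differentiable, with second derivative in the first coordinate at most $\lambda$. Let $F$ be the sum of $X_t^{(1)}$ over $n$ consecutive times, where $\lambda\tau_1^2n^2\le1$. For all $N\ge1$, all importance densities and all kernels,
$$\mathrm{IACT}(F)\ge\frac{cn^2}{N^2\log^2(e+n/N)+\kappa\wedge n}\qquad\text{and}\qquad N\cdot\mathrm{IACT}(F)\ge cn.$$

We call the largest admissible $n\le T$ the memory length. A sweep generates order $NT$ particles, so one effective sample costs at least order $nT$, even if the MCMC steps are free.

**Remark 3.** The theorem covers the binomial regression model of Carter et al., with $n_t$ trials, covariate $z_{1,t}$ and $\lambda=\max_tn_tz_{1,t}^2/4$. It is informative when $\tau_1$ is small. Their simulation uses $\tau_1=0.6$, for which it gives no restriction.

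**Remark 4.** Discretise Brownian motion on $[0,1]$ with mesh $\Delta$, and take $g_t=e^{-\Delta U}$ with $U$ smooth, convex and of bounded curvature. Then $n$ has order $1/\Delta$. For fixed $N$ and positive kernels, the IACT is at least of order $\Delta^{-2}/\log^2(1/\Delta)$. For this sampler and these models, this proves the deterioration anticipated by Karppinen et al. (2024).

### 4.2 Gaussian random walk

Now let $X_t=X_{t-1}+\varepsilon_t$ in $\mathbb R^d$, with $X_0=0$, constant $g_t$ and $M_t=f_t$. Take $T=5n$ and consider the contrast
$$F=\sum_{t=n+1}^{2n}\big(X_t^{(1)}-2X_{t+n}^{(1)}+X_{t+2n}^{(1)}\big).\tag{4.1}$$
Define
$$\Lambda_d(N)=\begin{cases}N^2,&d\le4,\\N^{4-d/2},&5\le d\le7,\\\log N,&d=8,\\1,&d\ge9.\end{cases}$$

**Theorem 4.** In this model, let $2\le N\le T/(20\log T)$.

(i) For all kernels with $\kappa<\infty$,
$$\mathrm{IACT}(F)\ge\frac{cT^2}{\kappa\Lambda_d(N)}.$$

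(ii) For backward simulation and $d\ne4$, there is a constant $C(d)$ such that
$$\mathrm{IACT}(F)\le\frac{C(d)T^2}{\Lambda_d(N)}.$$
For $d=4$, the same bound holds with an extra factor $\log N$.

Thus, for $d\ne4$, the infimum of $\mathrm{IACT}(F)$ over all positive kernels has order $T^2/\Lambda_d(N)$, and identity kernels attain that order. The case $d=1$ also shows that the factor $N^2$ in Theorem 2 cannot be replaced by a smaller power.

**Remark 5.** The dimensions four and eight have an informal explanation. For each $k\le N$, a particle has on average about one relative whose line split from its own $k$ steps earlier. The two are close enough to be exchanged with probability of order $k^{-d/2}$, and an exchange changes $F$ by order $k^{3/2}$. This gives the sum $\sum_{k\le N}k^{3-d/2}$, which stays bounded exactly when $d>8$. For $d<4$, a block of length $k$ offers $k^{2-d/2}\gg1$ exchanges at that scale, and most are redundant.

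**Remark 6.** Theorem 4 allows the MCMC steps a large gain depending on $d$, so it is consistent with the gains seen in simulations. We have not closed the logarithmic gap at $d=4$.

### 4.3 Over-relaxed MCMC steps

The dependence on $\kappa$ in Theorems 1 and 2 is necessary. In the model of Section 4.2, take $N=d=1$ and $Z_0=0$. Then $\hat p_t=N(m_t,1/2)$ for $t<T$, where $m_t=(Z_{t-1}+X_{t+1})/2$. For $0\le\rho<1$, use the kernel of Adler (1981),
$$K_t(x,\cdot)=N\{m_t-\rho(x-m_t),\ (1-\rho^2)/2\},$$
whose eigenvalues are $(-\rho)^k$, $k\ge0$.

**Lemma 4.** For this sampler and $1\le\kappa\le T$, the contrast (4.1) satisfies
$$cT^2/\kappa\le\mathrm{IACT}(F)\le CT^2/\kappa.$$

This is the classical acceleration by symmetric over-relaxation. We include it to show that our bounds have the right order in $\kappa$.

## Appendix A. Proofs of lemmas and theorems

### Proof of Lemma 1

Suppose that $(S_{t-1},X_{t:T})$ has density
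$$\frac{\hat L_{t-1}}{p(y_{1:T})}\sum_aW_{t-1}^af_t(x_t|\xi_{t-1}^a)g_t(x_t)\,p(x_{t+1:T},y_{t+1:T}|x_t)\tag{A.1}$$
with respect to $\Psi(dS_{t-1})\,dx_{t:T}$, with the $a$th term corresponding to $B_{t-1}=a$. This holds for $t=1$.

Given $S_{t-1}$, the variable $O_t$ is independent of $X$. Hence (A.1) and the invariance of $\hat p_t$ under $K_t$ give (ii).

The parent of $Z_t$ is drawn in proportion to the terms of (A.1), evaluated at $Z_t$. Given $(S_{t-1},O_t,X_{t+1:T})$, this parent and $Z_t$ therefore have the same joint law as $(B_{t-1},X_t)$. This proves (iii).

Finally, $B_t$ is uniform and $W_{t-1}^af_tg_t=W_{t-1}^aM_t\,w_t^{B_t}$. The factor $W_{t-1}^aM_t$ combines with the law of the other particles to give the transition of $\Psi$. This proves (i), and summing over $B_t$ gives (A.1) at time $t+1$. ∎

### Proof of Lemma 2

For $s\le u\le t$, put
$$\alpha_u^i=\frac{\hat L_{u-1}w_u^i\,p(y_{u+1:T}|x_u=\xi_u^i)}{Np(y_{1:T})},\qquad\bar\alpha_u=\sum_i\alpha_u^i.$$
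By Lemma 1, $S_u$ has density $\bar\alpha_u$ with respect to $\Psi$, and $\Pr(B_u=i|S_u)=\alpha_u^i/\bar\alpha_u$.

Let $Q_u$ be the sum of $\alpha_u^i\alpha_u^j$ over ordered pairs with different ancestors at time $s$. Since $Q_t\le\bar\alpha_t^2$, the required probability is
$$E_\Psi(Q_t/\bar\alpha_t)\le E_\Psi Q_t^{1/2}.$$
For $u>s$, the particles at time $u$ are conditionally independent under $\Psi$, and
$$E_\Psi[\alpha_u^i\,1\{\text{the parent of }i\text{ is }a\}\mid S_{u-1}]=\alpha_{u-1}^a/N.$$
Summing over the $N(N-1)$ pairs gives $E_\Psi(Q_u|S_{u-1})=(1-1/N)Q_{u-1}$. Jensen's inequality now yields
$$E_\Psi(Q_t^{1/2}|S_s)\le(1-1/N)^{(t-s)/2}\bar\alpha_s.$$
The result follows because $E_\Psi\bar\alpha_s=1$. ∎

### Proof of Lemma 3

The term at $T$ is zero. By Lemma 1(ii), each other term has squared norm at most $4E\operatorname{Var}_{\hat p_t}(\chi_t)$. Cauchy–Schwarz gives the bound with $n$.

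Suppose $\rho<1$, and set
$$\psi_t=(I+K_t)^{-1}\chi_t=\tfrac12\sum_{k\ge0}\{(I-K_t)/2\}^k\chi_t.$$
The series converges geometrically in $L^2$, so $\psi_t$ can be chosen measurable in $(S_{t-1},O_t,X_{t+1:T})$. Define
$$D_t^+=\psi_t(Z_t)-K_t\psi_t(X_t),\qquad D_t^-=\psi_t(X_t)-K_t\psi_t(Z_t).$$
Then $\chi_t(Z_t)-\chi_t(X_t)=D_t^+-D_t^-$.

In the forward pass, $D_t^+$ has mean zero given $X$ and everything drawn before $Z_t$. The $D_t^+$ are therefore orthogonal. In the backward pass, $D_t^-$ has mean zero given $(S_T,B_{t:T},X_{t+1:T})$, which determines $D_u^-$ for $u>t$. The $D_t^-$ are therefore orthogonal too.

By Lemma 1(ii), reversibility and the spectral theorem,
$$E(D_t^\pm)^2=E\langle\psi_t,(I-K_t^2)\psi_t\rangle_{\hat p_t}=E\langle\chi_t,(I-K_t)(I+K_t)^{-1}\chi_t\rangle_{\hat p_t}\le\kappa E\operatorname{Var}_{\hat p_t}(\chi_t).$$
Apply the triangle inequality to the two sums. ∎

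### Proof of Theorem 1

For (i), write $\eta_tv_t=\int v_t\eta_t$ and define the following function of $S_T$:
$$H=\sum_t\Big\{\sum_iv_t(\xi_t^i)-(N-1)\eta_tv_t\Big\}.$$
Then
$$\sum_tv_t(X_t)-H=\sum_t\{v_t(X_t)-v_t(Z_t)\}-\sum_t\sum_{i\ne B_t}\{v_t(\xi_t^i)-\eta_tv_t\}.$$
In the forward pass, the particles with $i\ne B_t$ are conditionally independent draws from $\eta_t$. The double sum therefore has squared norm $(N-1)\sum_tE\operatorname{Var}_{\eta_t}(v_t)$. Lemma 3 bounds the first sum on the right. Part (i) follows because conditional expectation minimises mean squared error.

For (ii), put $h_t=E\{h(Y^t)|S_t,X_{t+1:T}\}$. Then $h_0=h(X)$, and $h_T$ is a function of $S_T$. By Lemma 1, $h_{t-1}=\chi_t(X_t)$, where $\chi_t(x)$ averages
$$h(\text{ancestral line of }\xi_{t-1}^i,\ x,\ X_{t+1:T})$$
over $i$, with probabilities proportional to $w_{t-1}^if_t(x|\xi_{t-1}^i)$. Write
$$h_{t-1}-h_t=\{\chi_t(X_t)-\chi_t(Z_t)\}+\{\chi_t(Z_t)-h(Y^t)\}+\{h(Y^t)-h_t\}.$$

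The second terms are martingale differences for the parent draws in the forward pass. The third terms are martingale differences for the index draws in the backward pass. Up to sign, each is the residual of $h(Y^t)$ after conditioning on at least $(S_{t-1},X_{t+1:T})$. By Lemma 1(iii), each has squared norm at most $V_t(h)$.

Also $E\operatorname{Var}_{\hat p_t}(\chi_t)\le V_t(h)$. Summing over $t$ and using Lemma 3 gives
$$\mathcal E(h)^{1/2}\le\|h_0-h_T\|\le\{2(\kappa\wedge T)^{1/2}+2\}\Big\{\sum_tV_t(h)\Big\}^{1/2}.\qquad∎$$

### Proof of Theorem 2

We first show that $S_{t-1}$ locates $\phi_t(X_t)$ to within order $\sigma\sqrt N$. Let $Y,Y'$ be conditionally independent copies of $Y^{t-1}$ given $S_{t-1}$. Each has marginal law $\pi$. For an integer $k\ge1$, Lemma 2 shows that they agree at time $\max(t-k,0)$, except with probability at most $e^{-(k-1)/(2N)}$. Applying Assumption 3 to both paths from that time gives
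$$\Pr\{|\phi_t(Y_t)-\phi_t(Y_t')|>r\}\le e^{-(k-1)/(2N)}+4e^{-r^2/(8\sigma^2k)}.$$
For $u\ge1$, take $r=\sigma\sqrt N\,u$ and $k=\lceil Nu\rceil$. The right side is at most $6e^{-u/16}$. This bound on the probability is trivial for $0\le u<1$.

Let $m_t$ be a conditional median of $\phi_t(X_t)$ given $S_{t-1}$. Symmetrisation gives
$$\Pr\{|\phi_t(X_t)-m_t|>\sigma\sqrt N\,u\}\le12e^{-u/16}.$$
Put $u_0=16\log(e+n/N)$, and let $v_t$ be $\phi_t$ clipped to the interval $m_t\pm\sigma\sqrt N\,u_0$. Integrating the tail bound gives $\|\phi_t(X_t)-v_t(X_t)\|^2\le C\sigma^2N^2/n$. Hence
$$\Big\|F-\sum_ta_tv_t(X_t)\Big\|^2\le C\sigma^2N^2n.$$

Whatever the importance densities, $\operatorname{Var}_{\eta_t}(v_t)\le\sigma^2Nu_0^2$. Clipping does not increase variance, so for $t<T$,
$$E\operatorname{Var}_{\hat p_t}(v_t)\le E\operatorname{Var}_{\hat p_t}(\phi_t)\le E\{\phi_t(X_t)-\phi_{t+1}(X_{t+1})\}^2\le\sigma^2.$$
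Theorem 1(i) and the triangle inequality now give $\mathcal E(F)\le C\sigma^2n(N^2u_0^2+\kappa\wedge n)$. Apply (2.1). ∎

### Proof of Theorem 3

The posterior of $\varepsilon_{1:T}$ is proportional to a standard Gaussian density times a log-concave function. So is every exponential tilt of it. By Brascamp and Lieb (1976), such a law has covariance at most the identity. Integrating this bound on the second derivative of the cumulant generating function proves Assumption 3, with $\phi_t(x)=x^{(1)}-E_\pi X_t^{(1)}$ and $\sigma=\tau_1$.

Let the window be $l+1,\dots,l+n$. Put $v_{l+j}=\min(j,n+1-j)$ on it, and $v_t=0$ elsewhere. Let $\partial$ denote differentiation in the direction that shifts each $x_t^{(1)}$ by $v_t$, and put $U=-\log\pi$. Integration by parts gives
$$\operatorname{Cov}(F,\partial U)=\sum_tv_t\ge n^2/4$$
and
$$E(\partial U)^2=E\partial^2U\le\tau_1^{-2}\sum_t(v_t-v_{t-1})^2+\lambda\sum_tv_t^2\le2n/\tau_1^2+\lambda n^3\le3n/\tau_1^2.$$
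Thus $\operatorname{Var}(F)\ge\tau_1^2n^3/48$, and Theorem 2 gives the first bound.

If $N\le n$, the denominator of that bound is at most $CNn$, which gives the second bound. If $N>n$, use $\mathrm{IACT}(F)\ge1$. ∎

### Proof of Theorem 4(i)

Write $F=\sum_ta_tX_t^{(1)}=\sum_uc_u\varepsilon_u^{(1)}$, where $c_u=\sum_{t\ge u}a_t$. Both coefficient sequences vanish outside $(n,4n]$, and
$$|a_t|\le2,\qquad|c_u|\le n,\qquad\sum_uc_u=0,\qquad\operatorname{Var}(F)=\sum_uc_u^2\ge n^3/3.\tag{A.2}$$
It suffices to prove $\mathcal E(F)\le C\kappa n\Lambda_d(N)$.

By Lemma 1, $S_t$ has law $\Psi$, the index $B_t$ is uniform given $S_t$, and $X_{t+1:T}$ is then a random walk started at $\xi_t^{B_t}$. Let $\gamma_k$ denote the $N(0,kI_d)$ density.

*The case $d\le4$.* The numbers $z_t=E\operatorname{Var}_{\eta_t}(x^{(1)})$ satisfy $z_1=1$ and $z_{t+1}=1+(1-1/N)z_t$, so $z_t\le N$. For $t<T$, we also have $E\operatorname{Var}_{\hat p_t}(x^{(1)})\le E(\varepsilon_{t+1}^{(1)})^2=1$. Theorem 1(i) gives, for every $N\ge1$,
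$$\mathcal E(F)\le Cn(N^2+\kappa).\tag{A.3}$$

*The case $d\ge5$.* We use Theorem 1(ii). For $t\le n$, $V_t(F)=0$. Suppose $n<t<T$, and write $\xi^i=\xi_{t-1}^i$. Given $(S_{t-1},X_{t+1:T})$ and $B_{t-1}=i$, the state $X_t$ is $N\{(\xi^i+X_{t+1})/2,I_d/2\}$. Up to a term not depending on $i$, the conditional mean of $F(Y^{t-1})$ is
$$H_i=\Big(\sum_{s<t}a_s\ell_s^i+\tfrac12a_t\xi^i\Big)^{(1)},$$
where $\ell^i$ is the ancestral line of $\xi^i$.

With $q_i(x)=\gamma_2(x-\xi^i)$, the variance decomposition gives
$$V_t(F)=\frac{a_t^2}2+\frac1{2N}\sum_{i\ne j}E\Big[(H_i-H_j)^2\int\frac{q_iq_j}{\sum_kq_k}\Big].$$
Now $q_iq_j/\sum_kq_k\le\sqrt{q_iq_j}/2$ and $\int\sqrt{q_iq_j}=e^{-|\xi^i-\xi^j|^2/16}$. Hence
$$V_t(F)\le2+\tfrac N4E\big[(H_1-H_2)^2e^{-|\xi^1-\xi^2|^2/16}\big].$$

For $1\le k<t-1$, the two lines first meet $k$ steps back with probability $N^{-1}(1-1/N)^{k-1}$. They meet only at time 0 with probability at most $Ce^{-n/N}\le CT^{-4}$.

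Given $k$, their difference is a $k$-step Gaussian walk with increment covariance $2I_d$. The exponential factor has mean $(1+k/4)^{-d/2}$, and $H_1-H_2$ is centred with variance at most $Ck^3$. Weighting by the exponential factor gives another centred Gaussian law with smaller covariance. Therefore
$$V_t(F)\le C+C\sum_{k\ge1}e^{-(k-1)/N}k^3(1+k/4)^{-d/2}\le C\Lambda_d(N).$$
The constant is uniform for $d\ge9$, because the sum decreases with $d$.

Finally, two lines from time $T-1$ give the same value of $F$ if they agree at time $4n$. Thus $V_T(F)\le CT^3e^{-n/N}\le C$. Summing over $t$ and using (2.1) completes the proof. ∎

### Proof of Theorem 4(ii)

Constants in this proof may depend on $d$.

**Step 1: a variational bound.** Let $\omega$ consist of a particle system with law $\Psi$ and an independent uniform index at time $T$. Call the ancestral line of that index the *spine*, and let $X$ be its positions. The density of $\omega$ is proportional to
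$$\prod_{t,i}\gamma_1(\xi_t^i-\text{position of its parent}).\tag{A.4}$$
Given all positions $\xi$, the parents are independent and have the backward simulation probabilities. Hence $\mathcal E(h)=E\operatorname{Var}\{h(X)|\xi\}$. For the rest of this proof, expectations refer to $\omega$.

Suppose $J(\omega)$ satisfies $E(J|\xi)=0$ and $E(J|X)=F$. Then $\langle F,h\rangle_\pi^2\le\|J\|^2\mathcal E(h)$ for all $h\in L^2(\pi)$. Take $h=\{(1+\epsilon)I-P\}^{-1}F$ with $\epsilon>0$. Since $\mathcal E(h)\le\langle F,h\rangle_\pi$, we get $\langle F,h\rangle_\pi\le\|J\|^2$. Letting $\epsilon\downarrow0$ in the spectral representation gives
$$\mathrm{IACT}(F)\le2\|J\|^2/\operatorname{Var}(F).\tag{A.5}$$
We construct $J$ from changes of a single parent.

**Step 2: moves.** For $1\le s\le t-2$, a *move of type $(s,t)$* is a particle $m$ at time $t-1$ whose line, traced backwards, first meets the spine at time $s$. Performing the move makes $m$ the parent of the spine particle at time $t$. The new path $X^m$ differs from $X$ only at times strictly between $s$ and $t$. Put $r_m=\gamma_1(X_t-\xi_{t-1}^m)$.

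The reverse move has the same type, and the product of (A.4) and $r_m$ is the same for a move and its reverse. Thus, for any path function $G$, the sum
$$\sum_{m\text{ of type }(s,t)}r_m\{G(X)-G(X^m)\}\tag{A.6}$$
is orthogonal to every variable unchanged by such moves, provided the sums involved are absolutely integrable. The moment bounds below hold with absolute values inside the sums, which justifies each use of this fact.

The expected number of moves of type $(s,t)$ is $(1-1/N)^{t-s-1}$. Integrating their Gaussian increments gives, for nonnegative $\Phi$,
$$E\Big[\sum_{m\text{ of type }(s,t)}r_m\Phi(\omega,m)\Bigm|X\Big]=\theta_{s,t}E^{s,t}\Phi,\qquad\theta_{s,t}=(1-1/N)^{t-s-1}\gamma_{t-s}(X_t-X_s).\tag{A.7}$$
Under $E^{s,t}$, the path $X$ is fixed, and the line of $m$ is a *second spine* $X'$, distributed as a Gaussian bridge from $X_s$ to $X_t$. Every other particle chooses its parent uniformly and adds an independent standard Gaussian increment.

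**Step 3: one block.** A *block* is an integer interval $I=(l,l+L]$, where $L$ is a power of two and $2\le L\le N$. Its *window* is $(l-2L,l+3L)$. All windows used below lie in $(0,T)$. Let $\mathcal V_I$ be the space of functions
$$G=\sum_{u\in I}b_u\varepsilon_u^{(1)},\qquad\sum_ub_u=0.$$

For $L\ge4$, let $\mathcal T_I$ be the set of $L^2$ types with
$$l-2L<s\le l-L,\qquad l+2L\le t<l+3L.$$
These satisfy $3L\le t-s\le5L$. Call such a type *good* if $|X_t-X_s|^2\le A(t-s)$, where $A=A(d)$ is chosen in Step 4. For $L=2$, let $\mathcal T_I=\{(l,l+2)\}$ and always call this type good. Let $\beta_I$ be the fraction of types that are not good.

For $G\in\mathcal V_I$, define
$$J_{I,G}=\frac1{|\mathcal T_I|}\sum_{\text{good }(s,t)\in\mathcal T_I}\theta_{s,t}^{-1}\sum_{m\text{ of type }(s,t)}r_m\Delta_m,\qquad\Delta_m=G(X)-G(X^m).$$
The coefficients of $G$ sum to zero, so $G(X')\sim N(0,\|G\|^2)$ under $E^{s,t}$. By (A.7),
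$$E(J_{I,G}|X)=(1-\beta_I)G.\tag{A.8}$$

Let $R_d(L)$ equal $1$ for $d\le3$, $\log L$ for $d=4$, and $L^{d/2-2}$ for $d\ge5$. We claim that
$$E(J_{I,G}^2|X)\le CR_d(L)\{G(X)^2+\|G\|^2\}\qquad(L\ge4),\tag{A.9}$$
$$\|J_{I,G}\|_{L^{7/3}}\le C\|G\|\qquad(L=2).\tag{A.10}$$

We need one Gaussian estimate. If $(V,H)$ is jointly Gaussian, $H$ is scalar, and $V$ has covariance $vI_d$ with $v>0$, then for $k\ge1$ and all $y$,
$$E\{\gamma_k(y-V)H^2\}\le C(k+v)^{-d/2}EH^2.\tag{A.11}$$
Bounding $\gamma_k$ by its maximum gives the estimate with $k^{-d/2}$. For the estimate with $v^{-d/2}$, let $U$ be the standardised version of $V$. Then $E(H^2|U)\le C(1+|U|^2)EH^2$, the density of $V$ times $1+|U|^2$ is at most $Cv^{-d/2}$, and $\gamma_k$ integrates to one. The two estimates together give (A.11).

To prove (A.9), note that good types have $\theta_{s,t}\ge cL^{-d/2}$, because $t-s\le5N$. All types have $\theta_{s,t}\le CL^{-d/2}$. Let $\bar r$ be the sum of $r_m$ over all moves with type in $\mathcal T_I$. Cauchy–Schwarz gives $J_{I,G}^2\le CL^{d-4}\,\bar r\sum_mr_m\Delta_m^2$. By (A.7),
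$$E(J_{I,G}^2|X)\le CL^{d/2-2}\max_{(s,t)\in\mathcal T_I}E^{s,t}(\Delta^2\bar r),\qquad\Delta=G(X)-G(X').$$

Trace each particle counted in $\bar r$ back until it first meets either spine. A particle on neither spine first meets a specified spine at a specified time with probability at most $1/N$. Therefore
$$E^{s,t}(\bar r|X')\le\sum_{(s',t')\in\mathcal T_I}\gamma_{t'-s'}(X_{t'}-X_{s'})+\sum_{t'}\sum_{s<u<t\wedge t'}\gamma_{t'-u}(X_{t'}-X_u').$$
Here $t'$ ranges over the right endpoints in $\mathcal T_I$, and the terms with $u=t'-1$ account for the second spine itself. The first sum is at most $CL^{2-d/2}$.

The variable $X_u'$ has covariance $vI_d$, with $v=(u-s)(t-u)/(t-s)$. If $u-s\ge L$, then $v\ge(t-u)/5$. Otherwise $t'-u\ge2L$. In both cases $t'-u+v\ge k/5$, where $k=(t\vee t')-u\le5L$. At most $2k$ pairs $(u,t')$ give any one value of $k$. Applying (A.11),
$$E^{s,t}(\Delta^2\bar r)\le C\{G(X)^2+\|G\|^2\}\Big(L^{2-d/2}+\sum_{k\le5L}k^{1-d/2}\Big).$$
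This proves (A.9).

For (A.10), the number of moves is $\mathrm{Binomial}(N-1,1/N)$. It is independent of the increments and has bounded moments. By Minkowski's inequality it suffices to bound one term.

Put $z=\xi_{l+1}^m-X_l$ and $y=X_{l+2}-X_l$. These are independent, with laws $N(0,I_d)$ and $N(0,2I_d)$. Their joint density times $\{\gamma_1(y-z)/\gamma_2(y)\}^q$ is proportional to
$$\exp\big[-\tfrac12\{(q+1)|z|^2-2q\,z\cdot y+\tfrac12(q+1)|y|^2\}\big].$$
For $q=7/3$ this quadratic form is positive definite, since $(q+1)^2/2-q^2=1/9$. Up to sign, $\Delta_m/\|G\|$ is a fixed linear function of $z$, $y$ and an independent Gaussian variable. The $q$th moment is therefore at most $C\|G\|^q$, proving (A.10).

**Step 4: types that are not good.** We pass the remainder $\beta_IG$ in (A.8) to smaller blocks. For $L\ge4$, the *children* of $I$ are its left half, middle half and right half.

Let $b$ be the sum of the coefficients of $G$ on the left half. Define $G_{\rm mid}$ to have coefficient $4b/L$ on the second quarter, $-4b/L$ on the third, and zero elsewhere. Then $\|G_{\rm mid}\|\le2\|G\|$, and the coefficients of $G-G_{\rm mid}$ sum to zero on the left half and on the right half. So $G$ is a sum of three functions $G'\in\mathcal V_{I'}$, one for each child, with $\|G'\|\le3\|G\|$.

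Define recursively
$$\bar J_{I,G}=J_{I,G}+\beta_I\sum_{\text{children }I'}\bar J_{I',G'},$$
stopping at length two, where $\beta_I=0$. By (A.8), $E(\bar J_{I,G}|X)=G$.

The part $J^{(j)}_{I,G}$ at depth $j$ has at most $3^j$ terms $\Gamma J_{I',G'}$. Here $\|G'\|\le3^j\|G\|$, and $\Gamma\in[0,1]$ is the product of the $\beta$ values of the $j$ preceding blocks. Every type interval of a child lies inside every type interval of its parent. Thus moves of $I'$ leave both $\Gamma$ and their own coefficients $\theta_{s,t}^{-1}1\{\text{good}\}$ unchanged. The orthogonality of (A.6) then gives $E(\bar J_{I,G}|\xi)=0$.

To bound $E\Gamma$, fix one type from each of the $j$ preceding blocks. The intervals are nested, so the standardised increments $(X_{t_i}-X_{s_i})/\sqrt{t_i-s_i}$ have coordinatewise correlations at most $\sqrt{5/3}\,2^{-|i-i'|/2}$. Summing rows shows that their joint covariance matrix has norm at most 8.

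If $Q$ is the sum of their squared lengths, it follows that $Ee^{Q/32}\le2^{dj/2}$. When $j\ge1$ and none of the types is good, $Q>Aj$. Averaging over the chosen types gives
$$E\Gamma\le\delta^j,\qquad\delta=2^{d/2}e^{-A/32}.$$
Choose $A$ so that $\delta^{1/14}\le1/18$.

For a descendant of length at least four, use (A.9) and Cauchy–Schwarz. For length two, use (A.10) and Hölder's inequality with $1/2=3/7+1/14$. In both cases $\|\Gamma J_{I',G'}\|\le C\delta^{j/14}R_d(L)^{1/2}\|G'\|$. Consequently
$$\|J^{(j)}_{I,G}\|\le C2^{-j}R_d(L)^{1/2}\|G\|.\tag{A.12}$$

**Step 5: assembling the blocks.** Fix $L$, put $h=L/2$, and let $D_k=(kh,(k+1)h]$. Write $\bar c_t=\sum_{u\le t}c_u$. Let $G_k$ be the linear function of the increments $\varepsilon_u^{(1)}$ with coefficients
$$\big(c_u+\bar c_{kh}/h\big)1_{D_k}(u)-\big(\bar c_{(k+1)h}/h\big)1_{D_{k+1}}(u).$$
Then $G_k\in\mathcal V_{I_k}$ for $I_k=D_k\cup D_{k+1}$, and $\sum_kG_k=F$. By (A.2), $\|G_k\|^2\le Cn^4/L$, and $G_k=0$ unless $n-h<kh<4n$. Since $L\le N\le n/6$, the windows of these blocks lie in $(0,T)$.

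Put $J_L^{(j)}=\sum_kJ^{(j)}_{I_k,G_k}$ and $J_L=\sum_jJ_L^{(j)}$. Then $J_L$ meets the conditions of Step 1.

Terms belonging to $I_k$ depend only on positions, parents and spine indices in its window, and their moves change nothing outside that window. By (A.6), terms with disjoint windows are orthogonal. Each window meets at most 20 others of the same length. Hence (A.12) gives
$$\|J_L^{(j)}\|^2\le C4^{-j}n^5R_d(L)/L^2.\tag{A.13}$$
By (A.2) and (A.5),
$$\mathrm{IACT}(F)\le CT^2R_d(L)/L^2.$$
For $d\le7$, take the largest power of two with $L\le N$. For $d\ge9$, take $L=2$. This proves every case except $d=8$.

**Step 6: dimension eight.** Here all values of $L$ give the same bound, and we average over them. For blocks $I,I'$ with lengths $\ell,\ell'$ satisfying $4\le\ell'\le\ell/4$, we claim that
$$E(|J_{I,G}J_{I',G'}|\mid X)\le C\{|G(X)|+\|G\|\}\{|G'(X)|+\|G'\|\}.\tag{A.14}$$
By (A.7), it is enough to bound $E^{s,t}(|\Delta||J_{I',G'}|)$ for a good type $(s,t)$ of $I$. Split the moves of $I'$ according to whether their lines meet the second spine.

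For lines that avoid it, the expected number of each type is at most $(1-1/N)^{t'-s'-1}$, and their increments are independent of $X'$. Their contribution is therefore at most $E^{s,t}|\Delta|\,\{|G'(X)|+\|G'\|\}$.

Lines that meet it have type $(s,t')$. There are at most $\ell'$ choices of $t'$ and $5\ell'$ choices of meeting time, and each pair contributes at most one particle in expectation. Such a line follows the bridge up to the meeting time and then takes independent Gaussian steps. Since $t'-s\le(t-s)/2$, its position at time $t'-1$ has variance at least $\ell'$ in each coordinate.

Along this line, $G'$ has variance at most $\|G'\|^2$. Its mean is at most $\|G'\|\{A\ell'/(t-s)\}^{1/2}$ in absolute value, because $(s,t)$ is good. By Cauchy–Schwarz and (A.11), each pair of choices contributes at most $C(\ell')^{-d/2}$ times the product in (A.14). Its coefficient in $J_{I',G'}$ is at most $C(\ell')^{d/2-2}$. Summing over the pairs proves (A.14).

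Now let $L'\le L/4$ and $2^{-j}L'\ge4$. At most $Cn/L'$ pairs of initial blocks of lengths $L,L'$ have intersecting windows. Using (A.14), Cauchy–Schwarz and $E\Gamma^2\le\delta^j$,
$$|EJ_L^{(j)}J_{L'}^{(j)}|\le C\frac n{L'}\,81^j\delta^{j/2}\frac{n^4}{\sqrt{LL'}}\le C4^{-j}n^5L^{-1/2}(L')^{-3/2}.$$
This is summable over powers of two. Equal or adjacent lengths are handled by (A.13) and Cauchy–Schwarz. For each $j$, the single length with $2^{-j}L=2$ is handled by (A.13) and the triangle inequality.

With $M=\lfloor\log_2N\rfloor$, we obtain
$$\Big\|\sum_{L=2,4,\dots,2^M}J_L^{(j)}\Big\|\le C2^{-j}(Mn^5)^{1/2}.$$
Thus $J=M^{-1}\sum_LJ_L$ meets the conditions of Step 1 and satisfies $\|J\|^2\le Cn^5/M$. By (A.5), $\mathrm{IACT}(F)\le CT^2/\log N$. ∎

### Proof of Lemma 4

The lower bound follows from (2.1), (A.2) and (A.3).

For the upper bound, put $D_t=(X_t-m_t)+\rho(Z_t-m_t)$ for $t<T$. These are the innovations of the backward pass. They are orthogonal, have mean zero given $S_T$, and have variance $(1-\rho^2)/2$.

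Let $U_t=E(X_t-m_t|X)$, $U_0=0$ and $q=(1+\rho)/2$. The forward pass gives
$$E(D_t|X)=(1-\rho^2)U_t,\qquad E(Z_t|X)=X_t-(1+\rho)U_t.$$
The second identity implies $U_t-qU_{t-1}=(\varepsilon_t-\varepsilon_{t+1})/2$. Summation by parts gives
$$F=\sum_t\bar c_t(\varepsilon_t-\varepsilon_{t+1})=2\sum_t(\bar c_t-q\bar c_{t+1})U_t.$$
Hence
$$J=\frac2{1-\rho^2}\sum_t(\bar c_t-q\bar c_{t+1})D_t$$
satisfies $E(J|S_T)=0$ and $E(J|X)=F$. By (A.2),
$$\|J\|^2\le Cn\{n^2+(1-\rho)^2n^4\}/(1-\rho).$$
The argument for (A.5), with $S_T$ in place of $\xi$, gives $\mathrm{IACT}(F)\le C(\kappa+T^2/\kappa)$. For $\kappa\le T$, this is at most $2CT^2/\kappa$. ∎
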